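# Polynomial-time blind source separation of high-dimensional nonlinear mixtures at the minimal sensor-to-source ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) followed by independent component analysis (ICA) is known to separate the sources of a random nonlinear mixture when sensors outnumber sources by a diverging factor. We prove that a constant factor suffices if PCA is applied to the tangent spaces of the data. These can be read from the Jacobian of a denoiser trained by least squares. For mixtures generated by a wide two-layer network with unknown Gaussian weights and offsets, the resulting algorithm reaches any prescribed error per source in polynomial time, from unlabeled, independent samples. It works with every smooth non-affine activation of polynomial growth, once the sensor-to-source ratio exceeds an explicit constant. For tanh with moderate offsets and for softplus, this constant is exactly one. Below one, recovery is impossible even when the mixing is known. Thus, for these mixtures, neither blindness nor the restriction to polynomial time raises the critical ratio. The width may be infinite, in which case the mixing function is a Gaussian process.

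## 1 Introduction

The goal of blind source separation (BSS) is to recover independent hidden sources from sensory inputs without knowing how they were mixed. For linear mixtures, PCA and ICA solve this problem (Comon, 1994). For unrestricted nonlinear mixtures, infinitely many unrelated sets of independent sources explain the same data (Hyvärinen & Pajunen, 1999).

Uniqueness can be restored by temporal or auxiliary information (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). It can also be restored by structural assumptions, such as:

- a post-nonlinear mixing (Lyu & Fu, 2022);
- a piecewise affine mixing with a mixture prior (Kivva et al., 2022);
- an analytic mixing of Laplace-like sources (Manring & Huang, 2026).

These identifiability theorems do not provide polynomial-time algorithms. Chen et al. (2022) gave such algorithms for certain smoothed polynomial maps of Gaussian variables. Even for quadratic maps, they require a number of sensors that is quadratic in the number of sources.

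Isomura & Toyoizumi (2018) proposed that high dimensionality itself makes a typical nonlinear mixture separable. They considered a random two-layer network with $N_s$ sources, $N_f$ hidden units and $N_x=N_f$ sensors. They showed that PCA returns a rotation of the sources with a squared error per source of order $N_s/N_x+1/N_s$. This vanishes only if $N_x/N_s\to\infty$. They also noted that their theorem can fail when $N_f\gg N_x$, the regime in which the network can express an arbitrary mixing function. Later analyses of random mixtures likewise rely on a very large number of sensors (Whiteley et al., 2022; Ghosh et al., 2023).

We ask how many sensors are actually needed, and we answer this question for $N_f\gg N_x$. The critical ratio is one, and for standard activations every larger ratio is achievable in polynomial time.

The reason is that a tangent space of the data has $N_s(N_x-N_s)$ degrees of freedom, each of which acts as an additional sensor. At any fixed ratio above one, these additional sensors outnumber the sources by a diverging factor. To use them, we establish three facts:

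1. PCA of the tangent spaces linearizes the mixture.
2. The tangent spaces can be learned from polynomially many samples, although such samples have no close neighbors.
3. ICA can be made to tolerate the remaining error.

## 2 Results

### 2.1 Overview

Write $d=N_s$ and $n=N_x$, and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. The sources $s_1,\dots,s_d$ are independent and follow one fixed distribution. This distribution has mean zero, variance one, a bounded density, a finite exponential moment, and $\mathrm E[s_i^4]\ne3$. The inputs are

$$x=Bf(As+a),\qquad A_{kl}\sim\mathcal N(0,1/d),\quad a_k\sim\mathcal N(0,b^2),\quad B_{jk}\sim\mathcal N\big(0,1/(nN_f)\big),\tag{1}$$

where all parameters are independent and $b\ge0$ is fixed. The activation $f$ is $C^4$, and its derivatives up to order four grow at most polynomially. We allow $N_f=\infty$, which means that the components of $x$ are independent centered Gaussian processes in $s$ with the covariance of (1).

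For standard Gaussian variables $z,z'$ with correlation $\rho$ and an independent $a\sim\mathcal N(0,b^2)$, define

$$\kappa(\rho)=\mathrm E[f(z+a)f(z'+a)]=\sum_{j\ge0}\kappa_j\rho^j .$$

The Hermite expansion gives $\kappa_j\ge0$. For $j\le4$, it also gives

$$j!\,\kappa_j=\mathrm E_a\big[(\mathrm E_z f^{(j)}(z+a))^2\big],\qquad \kappa^{(j)}(1)=\mathrm E\big[f^{(j)}(z+a)^2\big].$$

In particular, $\sum_jj^4\kappa_j<\infty$.

We assume throughout that $\kappa_1>0$ and $\kappa_2>0$. If $b>0$, this holds for every non-affine $f$, because Gaussian convolution is injective on functions of polynomial growth.

The BSS error of an encoder $\hat s$ is

$$\mathrm{err}(\hat s)=\min_\Pi\frac1d\,\mathrm E_s|\hat s(x)-\Pi s|^2,$$

where $\Pi$ ranges over signed permutation matrices. No nonlinear distortion of individual sources is allowed.

Put $w=s/\sqrt d$ and $v=s/|s|$. Lemma 1 in Methods shows that $x$ is close in mean square to $F(v)$, where $F$ is the random polynomial map

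$$F(m)=\sum_{|\mu|\le L}\sqrt{\kappa_{|\mu|}\,|\mu|!/\mu!}\;\theta_\mu m^\mu,\qquad m\in\mathbb R^d.\tag{2}$$

Here $\mu$ is a multi-index, $L\ge2$ is a large constant, and the $\theta_\mu\sim\mathcal N(0,I_n/n)$ are independent. Each component of $F$ has covariance $\bar\kappa(m\cdot m')/n$, where $\bar\kappa(\rho)=\sum_{j\le L}\kappa_j\rho^j$. The map $F$ is used only in the analysis.

### 2.2 PCA of tangent spaces recovers a rotation of the sources

Let $\alpha>1$, and let $P(v)$ be the orthogonal projector onto the range of the Jacobian $DF(v)$. For two independent source vectors, Lemma 3 gives

$$\frac1d\operatorname{tr}[P(v)P(v')]=\lambda_0+\underbrace{\lambda\,w\cdot w'}_{\text{signal}}+\underbrace{\Delta}_{\text{residual}},\qquad\mathrm E[\Delta^2]=O(d^{-2}),\tag{3}$$

with $\lambda$ bounded away from zero. The signal has size $d^{-1/2}$ and dominates the residual.

By comparison, the fluctuations of $x\cdot x'$ have size $n^{-1/2}$, which is the size of the signal when $n/d$ is fixed. This is why PCA of the inputs needs a diverging ratio and PCA of the projectors does not.

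Lemma 4 deduces from (3) that the $d$ leading principal components of $P(v)$, after whitening, converge to a rotation of $s$. It also shows that a small mean-square error in $P(v)/\sqrt d$ is harmless, whatever its structure.

### 2.3 A denoiser can learn the tangent spaces

The algorithm first projects each input onto a ball of constant radius $R$, and we keep the name $x$ for the result. Let $\xi\sim\mathcal N(0,I_n/n)$. Each of the following steps uses a fresh batch of inputs.

1. **Denoising.** Draw $\log\sigma$ uniformly from $[\log\sigma_1,\log\sigma_0]$, where $\sigma_1<\sigma_0$ are small constants. Let $\hat\varphi$ minimize the sample average of $\mathrm E_\xi|\varphi(x+\sigma\xi)-x|^2$ over polynomial maps $\varphi$ of degree at most $k$ whose coefficient vector has norm at most $n^k$.
2. **PCA.** Form the matrix $Y(x)=\mathrm E_\xi[D\hat\varphi(x+\sigma\xi)]$. Let $u(x)$ consist of the $d$ leading principal components of $Y(x)/\sqrt d$, centered and scaled to unit variance. Set to zero any component whose eigenvalue is below $d^{-2}$.
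3. **ICA.** Compute an orthogonal matrix $O$ by Lemma 8, and return $\hat s(x)=Ou(x)$.

Step 1 is a convex least-squares problem. The expectations over $\xi$ are explicit polynomials in $x$.

We prove that $Y(x)$ is close to $P(v)$ as follows. An entropy argument shows that, on average over $\sigma$, no denoiser removes appreciably more than the normal component of the noise. Hence all nearly optimal denoisers are close to $x+\sigma P(v)\xi$ (Lemma 7). It remains to show that a polynomial of bounded degree is nearly optimal. Lemmas 5 and 6 do this whenever $\alpha$ exceeds

$$\alpha_*=\sup_{0\le q<1}\frac{q\,[\kappa(1)-\kappa(q)]}{(1-q)\,\kappa'(q)}.\tag{4}$$

Letting $q\to1$ shows that $\alpha_*\ge1$, and monotonicity of $\kappa'$ shows that $\alpha_*\le\kappa'(1)/\kappa_1$.

### 2.4 Achievability theorem

**Theorem 1 (achievability).** *Let $\alpha>\alpha_*$ and $\varepsilon>0$. There are a constant $K$ and a choice of tuning constants such that the following holds for all large $d$ and all $d^K\le N_f\le\infty$. The algorithm uses at most $d^K$ unlabeled samples, runs in time polynomial in $d$, and returns an encoder with*

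$$\mathrm{err}(\hat s)\le\varepsilon$$

*with probability at least $1-\varepsilon$ over the network, the samples and its own randomness.*

*For every $\alpha>1$, the same error is attained if the degree $k$, the sample size and the running time are unrestricted.*

The tuning constants are finitely many numbers that depend only on $\varepsilon,\alpha,f,b$ and the source distribution. The algorithm uses no other information about the generative process.

**Corollary.** *If $\kappa''(1)\le2\kappa_1$, then $\alpha_*=1$. In particular, polynomial-time BSS is achievable at every ratio $\alpha>1$ for $f=\tanh$ with $0<b\le2$, and for $f(t)=\log(1+e^t)$ with any $b$.*

*Proof.* Taylor's theorem gives

$$\frac{\kappa(1)-\kappa(q)}{1-q}\le\kappa'(q)+\frac{1-q}2\kappa''(1)\le(2-q)\kappa'(q),$$

and $q(2-q)\le1$. This proves the first claim.

For softplus, $\kappa_1\ge(\mathrm Ef')^2=1/4$ and $\kappa''(1)\le1/16$.

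For tanh, put $V=1+b^2$. Since $\int(f'')^2=16/15$, we have $\kappa''(1)\le16/(15\sqrt{2\pi V})$. Since $f'/2$ is a centered density with variance $\pi^2/12$, Jensen's inequality gives $\mathrm Ef'\ge2e^{-\pi^2/(24V)}/\sqrt{2\pi V}$. It therefore suffices that $\sqrt V e^{\pi^2/(12V)}\le15/\sqrt{8\pi}\approx2.99$. On $[1,5]$, the left side is largest at an endpoint and is below $2.64$. $\square$

### 2.5 The threshold cannot be lowered

**Theorem 2 (converse).**

*(a) Let $\alpha<1$. There are $K,c>0$ such that, for $d^K\le N_f\le\infty$, every estimator that is given $x$ and the entire network has $|\hat s-s|^2\ge cd$ with probability tending to one.*

*(b) Let $N_f=\infty$, let $f$ be non-polynomial, and let $\alpha$ be arbitrary. For every $K$ there is $c>0$ such that every estimator that is given $d^K$ labeled pairs $(s_t,x_t)$ and a fresh input $x$ has $|\hat s-s|^2\ge cd$ with probability tending to one.*

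Part (a) shows that the ratio in the corollary is optimal. Part (b) shows that the exponent in Theorem 1 must grow as $\varepsilon\to0$. It applies to blind encoders because, by Hoeffding's inequality and a union bound, $d^2$ further labeled pairs suffice to select a nearly best signed permutation.

## 3 Discussion

For a typical high-dimensional nonlinear mixture, data can take the place of sensors. The linear cascade needs on the order of $N_s/\varepsilon$ sensors to reach error $\varepsilon$. Theorem 1 reaches the same error with a number of sensors that does not depend on $\varepsilon$. Under the conditions of the corollary, a surplus of one percent is enough.

This does not contradict the ill-posedness of nonlinear BSS. When $N_f=\infty$, $b>0$ and $f$ is not a polynomial, every continuous map on a compact set lies in the support of (1), by the approximation theorem of Leshno et al. (1993). Spurious solutions therefore still exist. They are atypical, however, because the angles between their tangent spaces do not obey (3).

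Several ideas used here come from earlier work.

- The comparison of a low-rank signal with a diffuse residual is that of Isomura & Toyoizumi (2018).
- Lahiri et al. (2016) related angles between tangent planes of Gaussian random manifolds to latent distances, for very large ambient dimension.
- The link between denoisers and tangent spaces appears in Alain & Bengio (2014) and Mohan et al. (2020). The link between denoising error and dimension appears in Wu & Verdú (2011).
- Fyodorov (2019) studied the inversion of a known Gaussian random map.
- Lemma 5 uses approximate message passing (Donoho et al., 2009; Bayati & Montanari, 2011; El Alaoui et al., 2021). Its analysis by adaptive rotations follows the idea of Dumitriu & Edelman (2002) and Lu (2021).
- Lemma 8 combines certified moment bounds (Kothari & Steurer, 2017) with isotropy constraints and random contractions (Ma et al., 2016; Schramm & Steurer, 2017).

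The result has limitations. The exponents are large, so the algorithm establishes achievability and is not proposed for practical use. The network must be wide, so the theorem complements the regime $N_f=N_x$ and does not contain it. The condition $\kappa_2>0$ excludes odd activations with vanishing offsets, the case in which Isomura and Toyoizumi evaluated their error formula. In that case $P(-v)=P(v)$, and the signal in (3) disappears. Finally, we leave open the critical case $\alpha=1$, and efficient recovery for $1<\alpha\le\alpha_*$ when that interval is nonempty.

## 4 Methods

The constants $C,c>0$ may change from line to line. They depend only on $\alpha,f,b$ and the source distribution, and never on $L,\sigma_0,\sigma_1$ or $d$. The terms $o(1)$ vanish as $d\to\infty$ with all other constants fixed. Expectations include the network unless it is declared fixed. We write $\|\cdot\|$ for the operator norm. Running times count real arithmetic operations. Convex programs and eigenproblems are solved to a sufficiently small inverse-polynomial error, which adds only $o(1)$ terms.

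We use Dudley's entropy bound, Gaussian concentration and the usual bounds on singular values of Gaussian matrices (Vershynin, 2018). Moment bounds for independent sums show that $|w|-1$, $w\cdot w'$ and $v\cdot v'$ are $O(d^{-1/2})$ in every fixed $L^p$ norm.

### 4.1 Lemma 1

*If $N_f\ge d^{2L+1}$, the map (2) can be coupled with the network so that the input (1) satisfies $\mathrm E|x-F(v)|^2\le\sum_{j>L}\kappa_j+o(1)$.*

*Proof.* Let $h_j$ and $h_\mu$ denote normalized Hermite polynomials. Write $f(z+a)=\sum_jc_j(a)h_j(z)$, so that $\mathrm E[c_j^2]=\kappa_j$. For $g\sim\mathcal N(0,I_d)$,

$$h_j(g\cdot v)=\sum_{|\mu|=j}\sqrt{j!/\mu!}\;v^\mu h_\mu(g).$$

Thus the part of $f(g\cdot v+a)$ of degree at most $L$ in $g$ is $\zeta(g,a)\cdot\psi(v)$, where

$$\zeta_\mu=c_{|\mu|}(a)h_\mu(g)/\sqrt{\kappa_{|\mu|}},\qquad\psi_\mu(v)=\sqrt{\kappa_{|\mu|}|\mu|!/\mu!}\;v^\mu.$$

We omit indices with $\kappa_{|\mu|}=0$ and draw their $\theta_\mu$ independently. The $\zeta_\mu$ are orthonormal, with fourth moments bounded independently of $d$.

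Let $g_k$ be the $k$-th row of $\sqrt dA$, and let $\Xi$ have rows $\zeta(g_k,a_k)$. The matrix $S=\Xi^T\Xi/N_f$ satisfies $\mathrm E\|S-I\|_F^2=O(d^{2L}/N_f)=o(1)$. Write $\Xi=\sqrt{N_f}\,US^{1/2}$ with $U^TU=I$. Then $\Theta=\sqrt{N_f}\,BU$ has independent $\mathcal N(0,1/n)$ entries and is independent of $(A,a)$.

Set $F=\Theta\psi$. Since $B\Xi=\Theta S^{1/2}$, we have $\mathrm E|B\Xi\psi(v)-F(v)|^2=o(1)$. Averaging over $B$ gives

$$\mathrm E|x-B\Xi\psi(v)|^2=\mathrm E\big[(f(g\cdot w+a)-\zeta\cdot\psi(v))^2\big]=\sum_{j>L}\kappa_j+o(1).$$

If $N_f=\infty$, then $\sqrt n\,x_i$ is an isonormal process on $L^2(g,a)$ evaluated at $f(g\cdot w+a)$. Take $\sqrt n\,\theta_{i\mu}$ to be its value at $\zeta_\mu$, and the same last calculation applies. $\square$

### 4.2 Lemma 2

*Let $G$ be a centered Gaussian field on a ball of radius at most two in $\mathbb R^d$, with $n$ independent components. Suppose that each component and its first and second derivatives along unit vectors have variance at most $C/n$. Then there is a constant $R$ such that, with probability $1-o(1)$, throughout the ball,*

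$$|G|\le R,\qquad\|DG\|\le R,\qquad\|DG(m)-DG(m')\|\le R|m-m'|^{1/2}.\tag{5}$$

*Proof.* Fix $r\le4$. Consider the process $z\cdot(DG(m)-DG(m'))h$, indexed by unit vectors $z,h$ and by points with $|m-m'|\le r$. Its standard deviation is at most $Cr/\sqrt n$. It is $C/\sqrt n$-Lipschitz in mean square on a bounded subset of $\mathbb R^{n+3d}$.

By Dudley's bound, its expected supremum is at most $C\int_0^{Cr}\sqrt{\log(C/t)}\,dt\le C\sqrt r$. By concentration, the supremum exceeds a larger multiple of $\sqrt r$ with probability at most $e^{-n/r}$. Summing over $r=4\cdot2^{-j}$ proves the third bound. The other two follow because $|G|$ and $\|DG\|$ are bounded at the center with probability $1-o(1)$. $\square$

*Remark.* For $F$ on the unit ball, the variances are at most $\sum_j(1+j^4)\kappa_j/n$. Hence $R$ does not depend on $L$. This is the radius used by the algorithm. When (5) holds, projecting $x$ onto the ball of radius $R$ does not increase $|x-F(v)|$.

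### 4.3 Lemma 3

*For $\alpha>1$ and large $d$, equation (3) holds with deterministic numbers $\lambda_0$ and $c\le\lambda\le1$, and with $\mathrm E[\Delta^2]\le C/d^2$.*

*Proof.* Fix $v,v'$, and put $\rho=v\cdot v'$ and $p=d-2$. Corresponding components of $\sqrt n\,DF(v)h$ and $\sqrt n\,DF(v')h'$ have covariance

$$\bar\kappa'(\rho)\,h\cdot h'+\bar\kappa''(\rho)(h\cdot v')(h'\cdot v).$$

Restrict both Jacobians to $p$ orthonormal directions perpendicular to $v$ and $v'$. After rescaling, we obtain standard Gaussian $n\times p$ matrices $X,X'$ with entrywise correlation $\tau(\rho)=\bar\kappa'(\rho)/\bar\kappa'(1)$.

Let $P_X$ and $P_{X'}$ be the projectors onto their ranges. Since $P(v)-P_X$ and $P(v')-P_{X'}$ are projectors of rank two, $\operatorname{tr}[P(v)P(v')]$ differs from $T=\operatorname{tr}[P_XP_{X'}]$ by at most four.

*Variance.* The bounded function $T$ is smooth outside a set of codimension at least two, and $\nabla_XT=2(I-P_X)P_{X'}(X^+)^T$, where $X^+$ is the pseudoinverse. The covariance of $(X,X')$ is at most $2I$. The Gaussian Poincaré inequality and the mean of the inverse Wishart distribution give

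$$\operatorname{Var}T\le16\,\mathrm E\|X^+\|_F^2=\frac{16p}{n-p-1}\le C.$$

*Mean.* By Mehler's formula, $\mathrm E[T]/d=\sum_j\omega_j\tau(\rho)^j$, where $\omega_j\ge0$ is the squared norm of the degree-$j$ Hermite component of $P_X/\sqrt d$. These weights sum to at most one.

The matrix $W=XX^T-pI$ has pure Hermite degree two. It satisfies $\mathrm E\operatorname{tr}[P_XW]=p(n-p)$ and $\mathrm E\|W\|_F^2=pn(n+1)$. Hence

$$\omega_2\ge\frac{p(n-p)^2}{dn(n+1)}\longrightarrow(1-1/\alpha)^2.$$

The power series of $\tau$ has nonnegative coefficients that sum to one. Thus $\mathrm E[T]/d$ is a power series in $\rho$ with nonnegative coefficients that sum to at most one. It differs from its affine part $\lambda_0+\lambda\rho$ by at most $\rho^2$. The term $\omega_2\tau^2$ alone gives $\lambda\ge4\omega_2\kappa_1\kappa_2/\kappa'(1)^2\ge c$.

Finally, average over the sources. Both $\rho^2$ and $\rho-w\cdot w'=\rho(1-|w||w'|)$ are $O(1/d)$ in $L^2$. $\square$

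### 4.4 Lemma 4

*Fix the network and let $\eta\le1$. Suppose that $\mathrm E[\Delta^2]\le\eta^2/d$ and $\mathrm E\|Y-P\|_F^2\le\eta^2d$. Take at most $d$ orthonormal directions in matrix space that capture, to within $\eta$, as much variance of $Y/\sqrt d$ as its $d$ leading principal directions. Let $u$ be the corresponding coordinates, centered, whitened and padded with zeros. Then some orthogonal $\Omega$ satisfies $\mathrm E|u-\Omega s|^2\le18\eta d/\lambda$.*

*Proof.* Let $U$ be a space of centered random variables of dimension at most $d$, with orthonormal basis $(u_l)$. Write $\mathrm{pr}_U$ for entrywise orthogonal projection onto $U$ in $L^2$. Put $N_P(U)=\mathrm E\|\mathrm{pr}_UP\|_F^2/d$, and define $N_Y(U)$ likewise. With primes denoting independent copies, (3) gives

$$N_P(U)=\mathrm E\Big[\frac{\operatorname{tr}[PP']}d\sum_lu_lu_l'\Big]=\lambda\,\mathrm E|\mathrm{pr}_Uw|^2+\mathrm E\Big[\Delta\sum_lu_lu_l'\Big].$$

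The last term has absolute value at most $\eta$, because $\sum_lu_lu_l'$ has $L^2$ norm at most $\sqrt d$. Also $|N_Y(U)-N_P(U)|\le3\eta$, because $\|P\|_F^2=d$.

Now let $U$ and $S$ be the spans of the components of $u$ and $s$. The variational characterization of PCA gives $N_Y(U)\ge N_Y(S)-\eta$. Therefore $\mathrm E|\mathrm{pr}_Uw|^2\ge1-9\eta/\lambda$.

The singular values $t_i$ of $\mathrm E[us^T]$ lie in $[0,1]$, and $\sum_it_i^2=d\,\mathrm E|\mathrm{pr}_Uw|^2$. The orthogonal polar factor $\Omega$ of this matrix therefore gives $\mathrm E|u-\Omega s|^2\le2d-2\sum_it_i\le18\eta d/\lambda$. $\square$

### 4.5 Lemma 5

A *finite program* is a sequence of operations whose length and coefficients do not depend on $d$. Each operation is a linear combination, an evaluation of $F(m)$ or $DF(m)^Tz$, or a projection onto the unit ball.

*Let $\alpha>1$ and $r_0>0$. There is $r_1>0$ such that, for all large $L$, some map $m_F$ from $\mathbb R^n$ to the unit ball satisfies the following with probability $1-o(1)$:*

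$$|m_F(y)-v|\le r_0\quad\text{for all }y\text{ with }|y-F(v)|\le r_1.\tag{6}$$

*If $\alpha>\alpha_*$, then $m_F$ can be taken to be a finite program.*

*Proof.* Condition on $v$. For the first claim, let $m_F(y)$ minimize $|F(m)-y|$ over the unit sphere. Take an $r_1$-net of the sphere with at most $(3/r_1)^d$ points, where $r_1\le\min(1,r_0/2)$.

If (5) holds and (6) fails, some net point $m$ has $|m-v|\ge r_0/2$ and $|F(m)-F(v)|\le Cr_1$. The components of $F(m)-F(v)$ are independent Gaussian variables with variance at least $\kappa_1r_0^2/(4n)$. The probability of this event is thus at most $(3/r_1)^d(Cr_1/r_0)^n$. This tends to zero for small $r_1$, because $\alpha>1$.

For the second claim, we first describe the limit of an arbitrary finite computation.

*A canonical basis.* Let $H(m,z)=z\cdot F(m)$. Orthogonal changes of basis in $\mathbb R^d$ and $\mathbb R^n$ act orthogonally on the array $(\theta_{i\mu})$. Take $v$ as the first basis vector of $\mathbb R^d$ and call it frozen. Call a multi-index frozen if it involves only frozen vectors. Write $\mu+l$ for $\mu$ with its $l$-th entry increased by one. Consider two kinds of operation.

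(i) For a frozen $\mu$ with $|\mu|\le L$, reveal the vector $(\theta_{i\mu})_{i\text{ unfrozen}}$. Rotate the unfrozen basis vectors of $\mathbb R^n$ so that the first points along it. Freeze that basis vector and label it $i(\mu)$.

(ii) For frozen $i$ and $\mu$ with $|\mu|<L$, reveal $(\theta_{i,\mu+l})_{l\text{ unfrozen}}$. Rotate and freeze in $\mathbb R^d$ in the same way, and label the new vector $l(i,\mu)$.

Perform each operation once, in a fixed order that eventually includes every operation that becomes available. After each operation, all revealed coefficients that involve an unfrozen vector are zero. Each operation reveals only new coefficients, and its rotation preserves the span of the revealed coordinates. By induction, the unrevealed coefficients remain independent $\mathcal N(0,1/n)$ variables given the past.

Consequently, in probability, $\theta_{i(\mu),\mu}\to1$ and $\theta_{i,\mu+l(i,\mu)}\to\alpha^{-1/2}$. Every other coefficient with fixed frozen indices tends to zero.

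If $m$ and $z$ are supported on frozen vectors, then so are $F(m)$ and $DF(m)^Tz$ after finitely many further operations. A finite program started from $F(v)$ therefore involves boundedly many coordinates. Its results converge in probability to those obtained with $F=\nabla_zH_\infty$ and $DF^Tz=\nabla_mH_\infty$, where

$$H_\infty(m,z)=z\cdot Z(m)+m\cdot W(m,z),$$

$$Z(m)_{i(\mu)}=\sqrt{\frac{\kappa_{|\mu|}|\mu|!}{\mu!}}\,m^\mu,\qquad W(m,z)_{l(i,\mu)}=\sqrt{\frac{\kappa_{|\mu|+1}(|\mu|+1)!}{\alpha\,\mu!}}\,z_im^\mu.$$

Here $W$ has no component along $v$. By the multinomial theorem,

$$Z(m)\cdot Z(m')=\bar\kappa(m\cdot m'),\qquad W(m,z)\cdot W(m',z')=\frac{z\cdot z'}\alpha\,\bar\kappa'(m\cdot m').\tag{7}$$

*The iteration.* Set $q_0=0$ and

$$\gamma_t=\Big[\bar\kappa'(q_t)+\frac{\bar\kappa(1)-\bar\kappa(q_t)}\alpha\Big]^{-1},\qquad q_{t+1}=\gamma_t\bar\kappa'(q_t).$$

Starting from $m_0=0$, iterate

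$$z_t=y-F(m_t)+\beta_tz_{t-1},\qquad m_{t+1}=\gamma_t\big[DF(m_t)^Tz_t+\bar\kappa'(q_t)m_t-\delta_tm_{t-1}\big].$$

Here $\beta_0=\delta_0=0$, and for $t\ge1$,

$$\beta_t=\frac{\gamma_{t-1}}\alpha\bar\kappa'(m_t\cdot m_{t-1}),\qquad\delta_t=\frac{\gamma_{t-1}}\alpha(z_t\cdot z_{t-1})\,\bar\kappa''(m_t\cdot m_{t-1}).$$

These two numbers are evaluated in the limit system with $y=F(v)=Z(v)$, so they are deterministic. We claim that in that system

$$z_t=Z(v)-Z(m_t),\qquad m_{t+1}=\gamma_t\big[\bar\kappa'(q_t)v+W(m_t,z_t)\big],\qquad|m_t|^2=m_t\cdot v=q_t.\tag{8}$$

Suppose that $m_t$ has the stated form. Then (7) gives

$$m_t\cdot W(m,z)=\frac{\gamma_{t-1}}\alpha(z\cdot z_{t-1})\,\bar\kappa'(m\cdot m_{t-1}),$$

where the right side is read as zero for $t=0$. Differentiating $H_\infty$ in $z$ yields $F(m_t)=Z(m_t)+\beta_tz_{t-1}$, which proves the first identity in (8). Hence $z_t\cdot Z(m)=\bar\kappa(m\cdot v)-\bar\kappa(m\cdot m_t)$, and differentiating $H_\infty$ in $m$ yields

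$$DF(m_t)^Tz_t=\bar\kappa'(q_t)(v-m_t)+W(m_t,z_t)+\delta_tm_{t-1}.$$

This proves the second identity. The third follows at time $t+1$ from $|W(m_t,z_t)|^2=\bar\kappa'(q_t)[\bar\kappa(1)-\bar\kappa(q_t)]/\alpha$. In particular, $|m_t-v|^2=1-q_t$.

*Uniformity in $L$.* With $\kappa$ in place of $\bar\kappa$, the update of $q$ is continuous. By (4), it sends each $q\in[0,1)$ into $(q,1)$, so its iterates tend to one. Hence there is a single $t$ with $1-q_t<r_0^2/4$ for all large $L$.

Insert a projection onto the unit ball after each update of $m$. For $y=F(v)$, these projections are inactive with probability $1-o(1)$, since $q_1,\dots,q_t<1$. The coefficients of the iteration are bounded independently of $L$. By (5), the map $y\mapsto m_t$ has, on $|y|\le R+1$, a modulus of continuity independent of $L$ and $d$. This gives $r_1$. $\square$

### 4.6 Lemma 6

*Let $\alpha>1$, let $0<\sigma_1<\sigma_0\le c$, let $L$ be sufficiently large, and let $N_f\ge d^{2L+1}$. There are maps $\hat v$ and $\varphi_0$, depending on the network, with the following property. For large $d$, all $\sigma\in[\sigma_1,\sigma_0]$ and $y=x+\sigma\xi$,*

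$$\mathrm E|\hat v(y)-v|^2\le C\sigma^2,\qquad\mathrm E|\varphi_0(y)-x-\sigma P(v)\xi|^2\le C\sigma^3.\tag{9}$$

*If $\alpha>\alpha_*$, then $\varphi_0$ can be taken from the class in step 1, with $k$ independent of $d$.*

*Proof.* If (5) fails, set both maps to zero. Put $J=DF(v)$. Its rows are independent Gaussian vectors with covariance at least $\kappa_1I/n$. Its least singular value is therefore at least $c$ with probability $1-o(1)$.

Choose $L$ with $\sum_{j>L}\kappa_j\le\sigma_1^7$. Outside an event of probability $C\sigma^3$, we then have this singular value bound, (5), (6), and

$$|\xi|\le2,\qquad|v\cdot J^+\xi|\le\sigma,\qquad|x-F(v)|\le\sigma^2.$$

We work under these conditions, and fix the radius $r_0$ in (6) below.

Starting at $m_F(y)$, repeat the update $m\mapsto m+R^{-2}DF(m)^T(y-F(m))$, each time followed by projection onto the unit ball. Write $e=m-v$ and $\zeta=y-F(v)$, so that $|\zeta|\le3\sigma$. By (5), the update before projection is

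$$e\mapsto(I-R^{-2}J^TJ)e+R^{-2}J^T\zeta+O\big(|e|^{3/2}+|e|^{1/2}|\zeta|\big),\tag{10}$$

and $\|I-R^{-2}J^TJ\|\le1-2c$. Projection does not increase $|e|$.

For a small constant $r_0$, it follows that $|e|\le r_0$ implies $|e_{\rm new}|\le(1-c)|e|+C\sigma$. If $\sigma_0$ is small, then (6) applies and the iterates remain within $r_0$ of $v$. After $O(\log(1/\sigma_1))$ updates, $|e|\le C\sigma$.

The affine part of (10) fixes $e^\dagger=J^+\zeta$. Since $|v+e^\dagger|^2=1+O(\sigma^2)$, the point $v+e^\dagger$ lies within $C\sigma^2$ of the unit ball. Further updates therefore satisfy

$$|e_{\rm new}-e^\dagger|\le(1-2c)|e-e^\dagger|+C\sigma^{3/2}.$$

After another $O(\log(1/\sigma_1))$ updates, call the result $\hat v(y)$, and put $\varphi_0=F(\hat v)$. Then

$$\varphi_0(y)=F(v)+P(v)\zeta+O(\sigma^{3/2})=x+\sigma P(v)\xi+O(\sigma^{3/2}).$$

The vectors $\hat v$, $\varphi_0$ and $x$ are always bounded, and $|\xi|$ has Gaussian tails. The exceptional event thus contributes $O(\sigma^3)$, which proves (9).

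Now let $\alpha>\alpha_*$, so that $\varphi_0$ is a finite program. If a polynomial map of fixed degree is bounded on the unit ball, then interpolation along lines and polarization bound its multilinear parts independently of the dimension. Hence $F$ and $DF$ are Lipschitz on bounded sets, uniformly in $d$.

Replace each projection $m\mapsto m\min(1,|m|^{-1})$ by $m\mapsto m\,p(|m|^2)$, where $p$ is a sufficiently accurate Weierstrass approximation. This gives a polynomial, of degree at most some $k\ge2$ independent of $d$, that is within $\sigma_1^2$ of $\varphi_0$ on $|y|\le R+1$.

By the same bound on multilinear parts, its coefficients are bounded and it grows at most like $(1+|y|)^k$, uniformly in $d$. Its coefficient norm is therefore at most $n^k$ for large $d$. The event $|y|>R+1$ is exponentially unlikely, so (9) is preserved. $\square$

### 4.7 Lemma 7

*Let $\alpha>1$ and fix a small $\sigma_0$. Choose $\sigma_1$ sufficiently small, choose $L$ and $N_f$ as in Lemma 6, and draw $\sigma$ as in step 1. Put $\|g\|_*^2=\mathrm E[|g|^2/\sigma^2]$. Suppose that a polynomial $\hat\varphi$, trained on independent data, satisfies*

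$$\|\hat\varphi(y)-x\|_*^2\le\|\varphi_0(y)-x\|_*^2+\sqrt{\sigma_0}.\tag{11}$$

*Then $\mathrm E\|Y(x)-P(v)\|_F^2\le C\sqrt{\sigma_0}\,d$ for large $d$.*

*Proof.* Let $\varphi_*$ be the conditional mean of $x$ given $y$, $\sigma$ and the network. Let $I(\sigma)$ be the mutual information between $x$ and $y$ given the network. The identity of Guo et al. (2005) states, in our normalization, that

$$-\frac{dI}{d\log\sigma}=\frac n{\sigma^2}\,\mathrm E\big[|\varphi_*-x|^2\,\big|\,\sigma\big].$$

The Gaussian channel bound gives $I(\sigma_0)\le(n/2)\log(1+R^2/\sigma_0^2)$.

The differential entropy of $s$ is at least $-Cd$, because the source density is bounded. At noise level $\sigma_1$, the estimator $\sqrt d\,\hat v$ of $s$ has mean squared error at most $Cd\sigma_1^2$ by (9). The conditional entropy of $s$ is therefore at most $(d/2)\log(C\sigma_1^2)$. By data processing, $I(\sigma_1)\ge d\log(1/\sigma_1)-Cd$.

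The constant here does not depend on $\sigma_1$. For sufficiently small $\sigma_1$, we thus obtain

$$\|\varphi_*-x\|_*^2=\frac{I(\sigma_1)-I(\sigma_0)}{n\log(\sigma_0/\sigma_1)}\ge\frac dn-\sqrt{\sigma_0}.$$

On the other hand, $\mathrm E|P(v)\xi|^2=d/n$, so (9) gives $\|\varphi_0-x\|_*^2\le d/n+C\sqrt{\sigma_0}$. By (11) and the orthogonality property of conditional means, both $\|\varphi_0-\varphi_*\|_*^2$ and $\|\hat\varphi-\varphi_*\|_*^2$ are at most $C\sqrt{\sigma_0}$. Using (9) once more,

$$\mathrm E\Big|\frac{\hat\varphi(x+\sigma\xi)-x}\sigma-P(v)\xi\Big|^2\le C\sqrt{\sigma_0}.$$

By Gaussian integration by parts, the projection of this difference onto linear functions of $\xi$ is $(Y(x)-P(v))\xi$. Its mean square over $\xi$ is $\|Y(x)-P(v)\|_F^2/n$. $\square$

### 4.8 Lemma 8

*For every $\varepsilon>0$, there are $\eta>0$ and a randomized polynomial-time algorithm with the following property. Let $s_1,\dots,s_T$ be independent source vectors, where $T=d^{13}$. The algorithm receives arbitrary vectors $u_t$ that satisfy $T^{-1}\sum_t|u_t-\Omega s_t|^2\le\eta d$ for some unknown orthogonal $\Omega$. Except with probability $o(1)$, it returns an orthogonal $O$ with $\min_\Pi\|O\Omega-\Pi\|_F^2\le\varepsilon d$.*

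*Proof.* The procedure does not depend on the choice of orthonormal coordinates, so we analyze it with $\Omega=I$.

A *pseudo-expectation* is a linear functional $\tilde{\mathrm E}$ on polynomials of degree at most six in $h\in\mathbb R^d$. It must satisfy $\tilde{\mathrm E}1=1$, be nonnegative on squares, and vanish on multiples of $|h|^2-1$. Linear optimization over these functionals is a semidefinite program. They obey the Cauchy–Schwarz inequality, and they assign to every monomial a value in $[-1,1]$. We write $\mathrm{avg}$ for the average over $t$.

*Controlling the sixth moments.* With $\chi_j$ denoting the source cumulants,

$$\mathrm E(h\cdot s)^6=15|h|^6+15\chi_4|h|^2\sum_ih_i^4+10\chi_3^2\Big(\sum_ih_i^3\Big)^2+\chi_6\sum_ih_i^6.$$

Each polynomial multiplying a cumulant is a sum of squares, and so is $|h|^6$ minus that polynomial. The errors of the empirical moments of orders four and six have absolute values summing to $o(1)$ in probability. Hence there is a constant $\Gamma\ge1$ such that, with probability $1-o(1)$, every $\tilde{\mathrm E}$ satisfies

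$$\tilde{\mathrm E}\,\mathrm{avg}(h\cdot s_t)^6\le\Gamma,\qquad\tilde{\mathrm E}\,\mathrm{avg}(h\cdot s_t)^4=3+\chi_4\tilde{\mathrm E}\sum_ih_i^4+o(1).\tag{12}$$

Consider the set of data arrays that satisfy the first inequality for every $\tilde{\mathrm E}$. It is convex, because the second derivative of $\tilde{\mathrm E}(h\cdot u)^6$ along a line in $u$ is the pseudo-expectation of a square. It contains the unit ball, lies in a ball of polynomial radius, and has a semidefinite separation oracle.

Project $(u_t)$ onto this set by the ellipsoid method (Grötschel et al., 1988). The set contains $(s_t)$, so the result $(\tilde u_t)$ still satisfies $\mathrm{avg}|\tilde u_t-s_t|^2\le\eta d$.

*Finding an approximate projector.* Among pseudo-expectations with $\tilde{\mathrm E}[hh^T]=I/d$, maximize $|\tilde{\mathrm E}\,\mathrm{avg}(h\cdot\tilde u_t)^4-3|$. This takes two semidefinite programs.

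The binary form $8(p^6+q^6)-(p^3+p^2q+pq^2+q^3)^2$ is nonnegative, and is therefore a sum of squares. Factoring $p^4-q^4$ and applying Cauchy–Schwarz gives, for every feasible $\tilde{\mathrm E}$,

$$\big|\tilde{\mathrm E}\,\mathrm{avg}[(h\cdot\tilde u_t)^4-(h\cdot s_t)^4]\big|\le4\sqrt{\Gamma\eta}.$$

The uniform distribution on the coordinate vectors $e_i$ is feasible. By (12) and $\chi_4\ne0$, the maximizer has $\tilde{\mathrm E}\sum_ih_i^4\ge1-\delta^2/2$, where $\delta=C\eta^{1/4}$.

Define an operator on $d\times d$ matrices by $M(X)=d\,\tilde{\mathrm E}[(h^TXh)hh^T]$. It has trace $d$. It also satisfies $0\preceq M\preceq I$, since $d\,\tilde{\mathrm E}(h^TXh)^2\le d\,\tilde{\mathrm E}|Xh|^2=\|X\|_F^2$. If $Q$ is the projector onto diagonal matrices, then

$$\|M-Q\|_F^2\le2d-2d\,\tilde{\mathrm E}\sum_ih_i^4\le\delta^2d.\tag{13}$$

For a unit vector $o$, put $\ell(o)=\langle oo^T,(I-M)(oo^T)\rangle\in[0,1]$. The function $\sqrt\ell$ is $2$-Lipschitz. Call $i$ *good* if $\ell(e_i)\le\delta$. Since $\sum_i\ell(e_i)\le\delta^2d/2$, all but $\delta d$ indices are good. A good index satisfies $\|M(e_ie_i^T)-e_ie_i^T\|_F\le\sqrt\delta$.

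*Listing candidates.* Let $M_{ij}=M(e_ie_j^T)$. For a unit vector $o$ and a three-way array $\mathcal T$ of unit Frobenius norm, Cauchy–Schwarz gives

$$\big(d\,\tilde{\mathrm E}[\mathcal T(h,h,h)(h\cdot o)]\big)^2\le d\,\tilde{\mathrm E}[\mathcal T(h,h,h)^2]\le d\,\tilde{\mathrm E}\|\mathcal T(h,\cdot,\cdot)\|_F^2=1.$$

Maximizing over $\mathcal T$ shows that $\sum_{ij}M_{ij}^2\preceq I$. Under this condition, the bound for matrix Gaussian series (Tropp, 2015) gives $\mathrm E\|M(X)\|\le\nu:=\sqrt{2\log(2d)}$ for a standard Gaussian matrix $X$.

Write $X=X_{ii}e_ie_i^T+X'$. Jensen's inequality gives $\mathrm E\|M(X')\|\le\nu$. With probability at least $d^{-C/\delta}$, we therefore have both $X_{ii}\ge2\nu/\sqrt\delta$ and $\|M(X')\|\le2\nu$. For good $i$, this implies $\|M(X)/X_{ii}-e_ie_i^T\|\le2\sqrt\delta$. The top eigenvector of $M(X)$ is then within $C\sqrt\delta$ of $\pm e_i$.

Repeating this $d^{1+C/\delta}$ times gives a list that, with probability $1-o(1)$, contains such a vector for every good $i$.

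*Selecting a basis.* Suppose that orthonormal vectors $o_1,\dots,o_j$ have been chosen. Project the list onto their orthogonal complement, normalize the nonzero results, and add one arbitrary unit vector of that complement. Let $o_{j+1}$ be the candidate with the smallest $\ell$.

Put $\mathcal E_j=\delta d+\sum_{l\le j}\ell(o_l)$ and $p_i=\sum_{l\le j}(o_l\cdot e_i)^2$. The matrices $o_lo_l^T$ are orthonormal, so (13) gives

$$\sum_ip_i^2\ge\sum_{l\le j}\sum_i(o_l\cdot e_i)^4\ge j-\mathcal E_j.\tag{14}$$

Since $\sum_ip_i=j$, it follows that $\sum_ip_i(1-p_i)\le\mathcal E_j$.

Fix $\gamma\ge2\delta$ and let $j\le(1-\gamma)d$. The weights $1-p_i$ of the good indices sum to at least $(d-j)/2$. Some good $i$ therefore has $p_i\le2\mathcal E_j/(d-j)$.

If $\delta+p_i$ is small, the candidate derived from this $i$ is within $C\sqrt{\delta+p_i}$ of $\pm e_i$. Otherwise we use $\ell\le1$. In both cases,

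$$\ell(o_{j+1})\le C(\delta+p_i)\le\frac{C\mathcal E_j}{d-j}.$$

Thus $\mathcal E_{j+1}\le\mathcal E_j(1+C/(d-j))$, and $\mathcal E_j\le\delta\gamma^{-C}d$ at $j=\lfloor(1-\gamma)d\rfloor$.

Complete these rows to an orthogonal matrix $O$. Take $\gamma$ small and then $\delta$ small, so that (14) gives $\sum_{l,i}O_{li}^4\ge(1-\varepsilon/2)d$. The matrix $(O_{li}^2)$ is doubly stochastic, and hence a convex combination of permutation matrices. Some permutation $\pi$ therefore satisfies

$$\sum_l|O_{l\pi(l)}|\ge\sum_lO_{l\pi(l)}^2\ge(1-\varepsilon/2)d.$$

Matching the signs gives $\|O-\Pi\|_F^2\le\varepsilon d$. $\square$

### 4.9 Proof of Theorem 1

Choose the constants in the following order.

1. Take $\eta\le\varepsilon/4$ from Lemma 8, applied with accuracy $\varepsilon/4$.
2. Take $\sigma_0$ sufficiently small in terms of $\eta$ and $\varepsilon$.
3. Take $\sigma_1$ from Lemma 7.
4. Take $L$ and $k$ from Lemma 6.
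5. Take $K\ge2L+1$ large enough for the sample sizes below.

In step 1, the risk is a quadratic function of the coefficient vector. It has $n^{O(k)}$ coefficients, each the mean of a function of $x$ bounded by $n^{O(k)}$. With $T$ samples, the expected uniform deviation of the empirical risk over the class is at most $n^{O(k)}/\sqrt T$. Polynomially many samples make this $o(1)$. Since $\varphi_0$ belongs to the class, (11) holds. Lemma 7 then gives $\mathrm E\|Y-P\|_F^2\le C\sqrt{\sigma_0}\,d$.

In step 2, $Y$ is bounded by $n^{O(k)}$. Polynomially many samples estimate the mean and covariance of $Y/\sqrt d$ to within $d^{-3}$ in norm, with probability $1-o(1)$. The retained directions then lose only $O(1/d)$ of the optimal variance. Their eigenvalues are at least $d^{-2}$, so empirical and exact whitening differ by $o(1)$ per component.

Lemmas 3 and 4 and Markov's inequality now show that, with probability at least $1-\varepsilon/3$, some orthogonal $\Omega$ satisfies

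$$\mathrm E_s|u-\Omega s|^2\le\varepsilon\eta d/3.$$

Given this, the fresh batch in step 3 meets the hypothesis of Lemma 8 with probability at least $1-\varepsilon/3$. When that lemma succeeds,

$$\mathrm E_s|Ou-\Pi s|^2\le2\,\mathrm E_s|u-\Omega s|^2+2\|O\Omega-\Pi\|_F^2\le\varepsilon d.$$

All steps run in polynomial time.

The condition $\alpha>\alpha_*$ was used only to obtain (11) with $k$ independent of $d$. For general $\alpha>1$, fix $d$. Polynomials are dense in $L^2$ of the distribution of $y$, because $y$ has exponential moments. As $k\to\infty$, the least risk in the class therefore decreases to the risk of $\varphi_*$, for every network and every $\sigma$. By dominated convergence, (11) holds once $k$ and the sample size are large enough. The rest of the argument is unchanged. $\square$

### 4.10 Proof of Theorem 2

Here $x$ denotes the original input (1). Let $V_j\le(2\pi e/j)^{j/2}$ be the volume of the unit ball in $\mathbb R^j$. The density of $w$ is at most $(C\sqrt d)^d$. Put $\hat w=\hat s/\sqrt d$, and condition on any internal randomness of the estimator.

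**(a)** Write $x=G(w)$. Given $(A,a)$, the field $G$ is Gaussian. The variances in Lemma 2 are $1/n$ times empirical averages over the $N_f$ hidden units. By polynomial growth, they are controlled by empirical moment tensors of $(g_k,a_k)$ of a fixed order. For large $K$, these tensors are within $o(1)$ of their means in Frobenius norm. Hence (5) holds for $G$ on $|w|\le2$ with probability $1-o(1)$.

At the true $w$, the rows of $\sqrt n\,DG(w)$ likewise have covariance within $o(1)$ of $\mathrm E_{g,a}[f'(g\cdot w+a)^2gg^T]\succeq cI$. Since $\alpha<1$, all $n$ singular values of $DG(w)$ exceed a constant $c_0>0$ with probability $1-o(1)$. For $N_f=\infty$, both facts hold with exact expectations in place of empirical averages.

Fix a network that satisfies (5). Let $\mathcal S$ be the set of $w$ with $|w|\le2$ at which this singular value bound holds and $|\hat w(G(w))-w|\le\gamma$. Each fiber of $G$ within $\mathcal S$ has diameter at most $2\gamma$.

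Take a point $w_0$ in a fiber. For any two points $w,w'$ of that fiber, (5) gives

$$|DG(w_0)(w-w')|\le R\sqrt{2\gamma}\,|w-w'|.$$

For small $\gamma$, projection of the fiber onto $\ker DG(w_0)$ is thus injective, with a $2$-Lipschitz inverse. The fiber therefore has $(d-n)$-dimensional Hausdorff measure at most $(4\gamma)^{d-n}V_{d-n}$. The coarea formula gives

$$c_0^n\operatorname{vol}(\mathcal S)\le R^nV_n\,(4\gamma)^{d-n}V_{d-n}.$$

Hence $\Pr(w\in\mathcal S)\le C^d\gamma^{d-n}$, which tends to zero for a small constant $\gamma$.

**(b)** Since $f$ is not a polynomial, $\kappa_j>0$ for some $j>K$. Given $s$ and the training pairs, $x$ is Gaussian with covariance $\tau^2I/n$. Here $\tau$ is the distance in $L^2(g,a)$ from $f(g\cdot w+a)$ to the span of the functions $f(g\cdot w_t+a)$.

Keeping only Hermite degree $j$ in $g$ shows that, for $|w|$ close to one,

$$\tau^2\ge\frac{\kappa_j}2\big(1-|Qv^{\otimes j}|^2\big),$$

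where $Q$ projects onto the span of the tensors $v_t^{\otimes j}$. By Cauchy–Schwarz,

$$\mathrm E_s|Qv^{\otimes j}|^2\le\big(\operatorname{rank}Q\cdot\mathrm E[(v\cdot v')^{2j}]\big)^{1/2}=O(d^{(K-j)/2})=o(1).$$

Thus $\tau^2\ge\kappa_j/4$ with probability $1-o(1)$. For such $s$, the conditional density of $x$ is at most $(Cn/\kappa_j)^{n/2}$. Also $|x|\le C$ with probability $1-o(1)$.

Integrate first over $s$ and then over $x$. The probability that these two events hold and $|\hat w(x)-w|\le\gamma$ is at most

$$(Cn/\kappa_j)^{n/2}\,C^nV_n\cdot(C\sqrt d)^d\gamma^dV_d\le(C_j\gamma)^d,$$

where $C_j$ does not depend on $d$ or $\gamma$. This tends to zero for a small constant $\gamma$. $\square$
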